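\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Rate}{\mathsf{Rate}}
\DeclareMathOperator{\Val}{\mathsf{Val}}
\DeclareMathOperator{\FVal}{\mathsf{FixVal}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

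\title{Proper Dilations of Improper $\phi$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dann et al.\ (2024) introduced improper $\phi$-regret, in which the benchmark transformations may leave the action set, and exhibited two improper instances that no invertible linear change of variables makes proper. Their analysis compares instances that have no superfluous actions. We ask what happens when superfluous actions are added: can an improper instance be made proper by giving the learner new actions that are of no use to it?

We answer this question for symmetric loss sets. If each transformation has a single fixed point in the affine span of the action set, then the instance embeds in an explicit \emph{proper} instance of at most twice the dimension, with the same fixed points and the same optimal regret up to $O(T^{2/5})$. In particular, the constant in front of $\sqrt T$ is unchanged. We call such an embedding a proper dilation. More generally, we give a geometric condition on the fixed points that is sufficient for a proper dilation, and necessary on the relative interior of the set of transformations.

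Finally, we study what can be recovered from rates alone. When fixed points are unique, the rates of the sub-instances determine the instance on the convex hull of its fixed points. The two examples of Dann et al.\ turn out to behave very differently. The first becomes proper after adding one coordinate to the action. The rates of the second cannot be reproduced on all sub-instances, even up to a constant factor, by a proper instance of any dimension with losses in every direction.
\end{abstract}

\section{Introduction}

In $\phi$-regret minimization, a learner chooses actions from a convex set $\cP$ and compares its loss with the loss it would have suffered after applying a transformation $\phi\in\Phi$ to each action. Classically the transformations map $\cP$ into itself, and the instance is called \emph{proper}. External regret and swap regret are the standard examples.

\citet{DMMSS24} observed that sublinear regret requires only that each $\phi$ have a fixed point in $\cP$. They used the resulting class of \emph{improper} instances as the target of a rate-preserving reduction from Blackwell approachability, and then studied which improper instances are linearly equivalent to proper ones. They gave a randomized test for this property in the polyhedral case, together with two instances that fail it.

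That study rests on the notion of a \emph{minimal} instance, one in which no actions or losses can be deleted without changing the optimal rate. A linear equivalence between two minimal instances is invertible, so one may assume that it leaves the action set unchanged. However, minimality and properness pull in opposite directions. An action can be useless to the learner and still be the image of a useful action under some $\phi\in\Phi$. Deleting it preserves the rate and destroys properness.

In this paper we ask which improper instances arise in this way. That is, when is an improper instance just a proper instance from which useless actions have been deleted?

\subsection{Our results}

We work with full-dimensional loss sets that are symmetric about the origin, such as $[-1,1]^d$. Call an instance \emph{nondegenerate} if each $\phi\in\Phi$ has exactly one fixed point in the affine span of $\cP$. This is the first of the two conditions by which \citet[Theorem~6]{DMMSS24} characterize external regret. It holds for every instance whose fixed points survive small perturbations of the transformations. We show that this condition alone suffices for properness, once the action set is allowed to grow.

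\begin{itemize}
\item We first identify the useless actions. On a nondegenerate instance, a learner who plays only fixed points of transformations in $\Phi$ can attain the optimal regret up to an additive $O(T^{2/5})$ (Theorem~\ref{thm:fixed}). Hence there is a unique minimal action set, the convex hull of the fixed points, which we call the \emph{core}.

\item Every nondegenerate instance has a \emph{proper dilation}: a proper instance that contains a linear copy of it and has no new fixed points (Theorem~\ref{thm:main}). The dilation is explicit and at most doubles the dimension. It preserves the rate for every symmetric loss set and every convex subfamily of $\Phi$. Thus, among nondegenerate instances, the improper ones with minimal action sets are exactly the cores of the proper ones.

\item The same theorem covers instances with many fixed points. It suffices that $\cP$ can be cut into parallel slices, each containing one fixed point of each transformation. Conversely, any proper dilation forces such a slicing on the relative interior of $\Phi$.

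\item Rates determine cores. If two nondegenerate instances have the same rates on all corresponding sub-instances, then their cores are linearly equivalent (Theorem~\ref{thm:rigid}).

\item Some improper instances are separated from all proper ones by their rates alone (Theorem~\ref{thm:separation}). The second counterexample of \citet{DMMSS24} is one of them. This separation allows the proper instance any dimension, allows any constant distortion of the rates, and assumes no map between the actions or between the losses.
\end{itemize}

\subsection{An illustrative example}\label{sec:example}

The first counterexample of \citet[Figure~2(c)]{DMMSS24} is built from the skew-symmetric $3\times3$ matrices. It has action set $\Delta_3$ and loss set $[-1,1]^3$. In terms of the cross product, its transformations are
\[
\phi_a(p)=p+a\times p,\qquad a\in\Delta_3 .
\]
The only fixed point of $\phi_a$ in the plane of the simplex is $a$, so no action can be deleted. The displacements $a\times p$ span $\R^3$, whereas those of a proper instance on a triangle lie in a plane. For this reason, no invertible $S$ makes all the maps $p\mapsto p+S(\phi_a(p)-p)$ proper.

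Now replace the triangle by the prism $\cP'=\Delta_3\times[-1,1]$, identify $p$ with $(p,0)$, and let
\[
\phi'_a(p,z)=\bigl(a,\ \ip{\one}{a\times p}\bigr),\qquad \one=(1,1,1).
\]
The last coordinate is the payoff of a game of rock--paper--scissors between $a$ and $p$. It lies in $[-1,1]$, so $\phi'_a$ is proper. The linear map $Sx=(\one\times x,\ip{\one}{x})$ is injective, and the identity $\one\times(a\times p)=a-p$ gives
\[
\phi'_a(p,0)=(p,0)+S(\phi_a(p)-p).
\]
So the original instance is this proper instance with the learner confined to $z=0$. The only fixed point of $\phi'_a$ is $(a,0)$, and Theorem~\ref{thm:fixed} will show that the freedom to choose $z$ does not improve the rate.

\subsection{Prior work}

\paragraph{Reductions between online problems.}
\citet{ABH11} gave reductions in both directions between regret minimization and the approachability problem of \citet{Blackwell56}. \citet{LHJT26} recently did the same for approachability and gradient equilibrium. Reductions of this kind transfer upper bounds. The preservation of optimal rates was taken up by \citet{DMMSS24}, whose paper is the closest to ours. We take from it the notions of improper instance, linear equivalence and minimality, as well as both examples. Our results are consistent with theirs, because a proper dilation need not be minimal. \citet[Appendix~C.3]{FM26} also discuss the fixed-point condition for transformations that leave the action set.

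\paragraph{Fixed-point algorithms.}
\citet{GGM08}, building on \citet{SL05} and \citet{BM07}, minimize $\phi$-regret by running an external regret minimizer over $\Phi$ and playing a fixed point of its output. \citet{HK07} showed that computing fixed points is unavoidable. \citet{AFFLS26} showed that the resulting bound for linear swap regret has the right order, up to logarithms, on a worst-case action set. Theorem~\ref{thm:fixed} concerns individual instances and includes the leading constant. Its proof builds a regularizer from the value of the game, as \citet{SST11} and \citet{GSJ25} do for external regret. It then smooths a Bellman inequality by averaging over shifts, a device we borrow from \citet{Krylov00}.

\paragraph{Dilations and switched systems.}
The word dilation comes from operator theory, where a contraction is realized as a block of a unitary operator on a doubled space \citep{Halmos50}. Our construction discretizes a damped skew-symmetric system whose stability under time-varying coefficients was studied by \citet{MN77} in adaptive control. Maxima of quadratic forms are standard Lyapunov functions for switched systems \citep{MP89}. We give a self-contained argument, since we need an explicit invariant convex set.

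\section{Model and Preliminaries}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\aff$ for the affine span and $\relint$ for the relative interior. A \emph{symmetric body} is a compact convex set $\cL=-\cL$ with nonempty interior. It defines the norm $\|z\|_{\cL}=\max_{\ell\in\cL}\ip{z}{\ell}$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the instances under discussion, but not on the horizon $T$.

\subsection{Regret minimization}

An \emph{instance} is a triple $\cI=(\cP,\cL,\Phi)$. The action set $\cP\subset\R^d$ is compact and convex. The loss set $\cL\subset\R^d$ is a symmetric body, unless we say otherwise. The benchmark set $\Phi$ is a nonempty compact convex set of affine maps $\aff(\cP)\to\R^d$, and for each $\phi\in\Phi$ the set
\[
\Fix(\phi)=\{p\in\cP:\phi(p)=p\}
\]
is nonempty. The instance is \emph{proper} if $\phi(\cP)\subseteq\cP$ for all $\phi\in\Phi$. A \emph{subfamily} is a nonempty compact convex subset of $\Phi$.

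Write $M_\phi p=p-\phi(p)$. In round $t$ the learner chooses $p_t\in\cP$ as a function of the earlier losses, and then sees $\ell_t\in\cL$. Its regret is
\[
\Reg=\max_{\phi\in\Phi}\sum_{t=1}^T\ip{M_\phi p_t}{\ell_t}.
\]
Let $\Val_T(\cI)$ be the infimum over algorithms of the worst-case regret, and let $\Rate(\cI)=\limsup_{T}\Val_T(\cI)/\sqrt T$. This agrees with the rate of \citet{DMMSS24} whenever their limit exists.

A \emph{fixed-point algorithm} plays only points of $\bigcup_{\phi\in\Phi}\Fix(\phi)$. Let $\FVal_T(\cI)$ be the infimum over these algorithms. The algorithm of \citet{GGM08} with online gradient descent is of this kind, and its analysis uses only the existence of fixed points. Therefore
\[
0\le\Val_T(\cI)\le\FVal_T(\cI)=O(\sqrt T).
\]

\subsection{Nondegenerate and fibered instances}

An instance is \emph{nondegenerate} if each $\phi\in\Phi$ has exactly one fixed point $p_\phi$ in $\aff(\cP)$. Its \emph{core} is $\core(\cI)=\conv\{p_\phi:\phi\in\Phi\}$. Suppose, for example, that for each $\phi\in\Phi$ the shifted map $\phi+z$ has a fixed point in $\cP$ for all small $z\in\R^d$. Then each $M_\phi:\aff(\cP)\to\R^d$ is onto, hence bijective, and the instance is nondegenerate.

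More generally, an instance is \emph{fibered} if there is a linear subspace $E$, parallel to $\aff(\cP)$, with the following property:
\begin{quote}
For every $\phi\in\Phi$ and $p\in\cP$, the affine subspace $p+E$ contains exactly one fixed point of $\phi$, and this point lies in $\cP$.
\end{quote}
Nondegeneracy is the case $p+E=\aff(\cP)$. Both properties pass to subfamilies, and neither involves $\cL$.

\begin{lemma}\label{lem:error}
In a fibered instance there is a constant $\kappa$ such that, for all $\phi\in\Phi$ and $p\in\cP$, some $q\in\Fix(\phi)$ satisfies $|p-q|\le\kappa|M_\phi p|$.
\end{lemma}
\begin{proof}
Let $A_\phi:E\to\R^d$ be the restriction of the linear part of $M_\phi$. It is injective, since the fixed point $q\in p+E$ is unique. By compactness of $\Phi$, there is a $\kappa$ with $|e|\le\kappa|A_\phi e|$ for all $\phi\in\Phi$ and $e\in E$. Finally, $M_\phi p=A_\phi(p-q)$.
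\end{proof}

In a nondegenerate instance, $p_\phi=p-(A_\phi^\top A_\phi)^{-1}A_\phi^\top M_\phi p$ for any $p\in\cP$. So $\phi\mapsto p_\phi$ is a rational function with no poles on $\Phi$, and the core is compact.

\subsection{Dilations}

An instance $\cI'=(\cP',\cL',\Phi')$ in $\R^{d'}$ is a \emph{dilation} of $\cI$ if there are an injective affine map $\iota:\aff(\cP)\to\R^{d'}$ with $\iota(\cP)\subseteq\cP'$, an injective linear map $S:\R^d\to\R^{d'}$ with $S^\top\cL'=\cL$, and an affine bijection $\phi\mapsto\phi'$ from $\Phi$ to $\Phi'$, such that
\begin{align}
\phi'(\iota p)&=\iota p+S(\phi(p)-p)&&\text{for all }\phi\in\Phi,\ p\in\cP,\label{eq:intertwine}\\
\Fix(\phi')&=\iota(\Fix(\phi))&&\text{for all }\phi\in\Phi.\label{eq:nonew}
\end{align}
When $\cP'=\cP$ and $\iota=\Id$, equation~\eqref{eq:intertwine} is the linear reduction of \citet[Section~4.2.1]{DMMSS24}. In general it implies
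\begin{equation}\label{eq:sameregret}
\ip{M_{\phi'}\iota p}{\ell'}=\ip{M_\phi p}{S^\top\ell'}.
\end{equation}
We can translate losses in one direction by $S^\top$, and in the other by choosing preimages. So a learner confined to $\iota(\cP)$ in $\cI'$ faces exactly the instance $\cI$. Together with \eqref{eq:nonew}, this gives
\begin{equation}\label{eq:sandwich}
\Val_T(\cI')\le\Val_T(\cI)\le\FVal_T(\cI)=\FVal_T(\cI').
\end{equation}
For any $S$ and any symmetric body $\cL$ a suitable $\cL'$ exists: apply a linear right inverse of $S^\top$ to $\cL$ and add a ball in $\ker S^\top$. Thus the same $\cP'$, $\Phi'$, $\iota$ and $S$ serve for all loss sets.

A proper dilation is \emph{interior} if $\Phi'\subseteq\relint\Gamma$ for some convex set $\Gamma$ of affine maps from $\cP'$ to itself. Any proper dilation becomes interior when restricted to a subfamily contained in $\relint\Phi$, since we may then take $\Gamma=\Phi'$.

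\section{Only the fixed points matter}\label{sec:fixed}

In this section we show that the two ends of \eqref{eq:sandwich} agree to leading order.

\begin{theorem}\label{thm:fixed}
If $\cI$ is fibered, then $\FVal_T(\cI)\le\Val_T(\cI)+O(T^{2/5})$.
\end{theorem}

We turn the optimal strategy into a sequence of regularizers on $\Phi$ and play fixed points of the regularized leader. We make no claim that this algorithm is efficient.

If $\Phi$ is a single map, both values are zero. Otherwise, parametrize $\Phi=\{\phi_\theta:\theta\in\Theta\}$ affinely by a compact convex set $\Theta\subset\R^m$ that contains the ball of radius $2$ about the origin. Write $M_\theta$ for $M_{\phi_\theta}$ and $\|\cdot\|$ for $\|\cdot\|_\cL$. The difference $D_hp=M_{\theta+h}p-M_\theta p$ does not depend on $\theta$. It is linear in $h$ and affine in $p$, so there is a $\Lambda>0$ with
\[
\|D_hp\|\le\Lambda|h|,\qquad\|D_hp-D_hq\|\le\Lambda|h|\,|p-q|\qquad\text{for all }p,q\in\cP.
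\]

\subsection{A one-step inequality}

The regret accumulated against $\phi_\theta$ is an affine function $X$ of $\theta$. For any affine $X$, define
\[
W_0(X)=\max_{\theta\in\Theta}X(\theta),\qquad
W_n(X)=\min_{p\in\cP}\max_{\ell\in\cL}W_{n-1}(X+Y_{p,\ell}),
\]
where $Y_{p,\ell}(\theta)=\ip{M_\theta p}{\ell}$. Each $W_n$ is $1$-Lipschitz in the supremum norm on $\Theta$, so the extrema are attained. Backward induction gives $W_T(0)=\Val_T(\cI)$, and the choice $\ell=0$ gives $W_n\ge W_{n-1}$. For $\theta\in\Theta$, let
\[
G_n(\theta)=\inf_X\bigl(W_n(X)-X(\theta)\bigr).
\]
These functions are concave, and $0=G_0\le G_1\le\dots\le G_T\le\Val_T(\cI)$.

\begin{lemma}\label{lem:step}
For each $n\ge1$ and $\theta\in\Theta$ there is a $p\in\cP$ such that
\begin{align}
\|M_\theta p\|&\le G_n(\theta)-G_{n-1}(\theta),\label{eq:step1}\\
\tfrac12G_{n-1}(\theta+h)+\tfrac12G_{n-1}(\theta-h)+\|D_hp\|&\le G_n(\theta)\qquad\text{whenever }\theta\pm h\in\Theta.\label{eq:step2}
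\end{align}
\end{lemma}
\begin{proof}
Given $\tau>0$, choose $X$ with $W_n(X)-X(\theta)\le G_n(\theta)+\tau$, and let $p$ attain the minimum in $W_n(X)$. For all $\theta'\in\Theta$ and $\ell\in\cL$,
\[
G_{n-1}(\theta')\le W_{n-1}(X+Y_{p,\ell})-X(\theta')-Y_{p,\ell}(\theta')\le W_n(X)-X(\theta')-\ip{M_{\theta'}p}{\ell}.
\]
Optimizing over $\ell$, we obtain
\[
G_{n-1}(\theta')+\|M_{\theta'}p\|\le G_n(\theta)+X(\theta)-X(\theta')+\tau .
\]
Taking $\theta'=\theta$ gives \eqref{eq:step1} up to $\tau$. Averaging over $\theta'=\theta\pm h$ gives \eqref{eq:step2} up to $\tau$, because the terms in $X$ cancel and $\|M_{\theta+h}p\|+\|M_{\theta-h}p\|\ge2\|D_hp\|$. This last inequality uses the symmetry of $\cL$. Now let $\tau\to0$ and take a limit point of $p$.
\end{proof}

\subsection{Smoothing}

The action in Lemma~\ref{lem:step} is only an approximate fixed point, and \eqref{eq:step2} controls only the average of two opposite steps. We now deal with both points.

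Fix $\delta\in(0,1/2]$ and a random vector $\xi$ with a $C^\infty$ density supported in the unit ball. Define
\[
H_n(\theta)=\E\,G_n\bigl((1-\delta)\theta+\delta\xi\bigr).
\]
If $\theta\in\Theta$ and $|h|\le\delta$, then $(1-\delta)(\theta+h)+\delta\xi=(1-\delta)\theta+\delta\xi'$ for some $|\xi'|\le2-\delta$, and this point is interior to $\Theta$. So $H_n$ is defined, concave and smooth at all points within distance $\delta$ of $\Theta$. Differentiating the density shows that its third derivatives there are at most $C\sqrt T\delta^{-3}$ for $n\le T$. Here and below, constants do not depend on $\delta$.

\begin{lemma}\label{lem:smooth}
There is a constant $C_1>0$ with the following property. Let $1\le n\le T$ and $\theta\in\Theta$, and put
\[
\Delta=H_n(\theta)-H_{n-1}(\theta)\ge0,\qquad b(h)=H_{n-1}(\theta+h)-H_{n-1}(\theta)-\ip{\nabla H_{n-1}(\theta)}{h}.
\]
Then some $q\in\Fix(\phi_\theta)$ satisfies, for all $|h|\le\delta$,
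\[
b(h)+\|D_hq\|\le\Delta+C_1(\Delta+\delta)|h|+C_1\sqrt T\delta^{-3}|h|^3 .
\]
\end{lemma}
\begin{proof}
Let $\zeta=(1-\delta)\theta+\delta\xi$. By Lemma~\ref{lem:step}, some $p(\zeta)\in\cP$ satisfies \eqref{eq:step1} at $\zeta$, and satisfies \eqref{eq:step2} at $\zeta$ for all steps $(1-\delta)h$ with $|h|\le\delta$. Concave functions are continuous on the interior of $\Theta$, so the admissible pairs $(\zeta,p)$ form a compact set. We may therefore choose $p(\zeta)$ measurably. Let $\bar p=\E\,p(\zeta)\in\cP$.

Since $|\zeta-\theta|\le C\delta$, taking expectations and using convexity of the norm gives
\begin{align*}
\|M_\theta\bar p\|&\le\Delta+C\delta,\\
\tfrac12H_{n-1}(\theta+h)+\tfrac12H_{n-1}(\theta-h)+(1-\delta)\|D_h\bar p\|&\le H_n(\theta).
\end{align*}
By the first inequality and Lemma~\ref{lem:error}, some $q\in\Fix(\phi_\theta)$ has $|q-\bar p|\le C(\Delta+\delta)$. Hence
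\[
\|D_hq\|\le(1-\delta)\|D_h\bar p\|+C(\Delta+\delta)|h|.
\]
By Taylor's theorem,
\[
\tfrac12H_{n-1}(\theta+h)-\tfrac12H_{n-1}(\theta-h)\le\ip{\nabla H_{n-1}(\theta)}{h}+C\sqrt T\delta^{-3}|h|^3.
\]
Adding the last three inequalities proves the lemma.
\end{proof}

\subsection{The algorithm and the minimal action set}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Set
\[
\delta=\bigl(2C_1\Lambda/\sqrt T\bigr)^{1/5},\qquad\lambda=\delta\sqrt T,\qquad\rho=\Lambda/\lambda,\qquad\eta=C_1\rho .
\]
Then $C_1\sqrt T\delta^{-3}\rho=\lambda/2$. We may assume that $T$ is large enough that $\rho\le\delta\le1/2$. Define
\[
R_n(\theta)=(1+\eta)H_n(\theta)-\lambda|\theta|^2,\qquad U_n(X)=\max_{\theta\in\Theta}\bigl(X(\theta)+R_n(\theta)\bigr).
\]
With $n$ rounds remaining and accumulated regret function $X$, the learner finds the maximizer $\theta$ of $X+R_{n-1}$ over $\Theta$. It plays the fixed point $q$ given by Lemma~\ref{lem:smooth}.

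Let $X^+=X+Y_{q,\ell}$ be the next regret function, and let $\theta+h\in\Theta$. Since $M_\theta q=0$, we have $Y_{q,\ell}(\theta+h)\le\|D_hq\|$. First-order optimality of $\theta$ gives $X(\theta+h)-X(\theta)+\ip{\nabla R_{n-1}(\theta)}{h}\le0$. Also $b(h)\le0$ by concavity, so $(1+\eta)b(h)\le b(h)$. Therefore
\[
X^+(\theta+h)+R_{n-1}(\theta+h)\le X(\theta)+R_{n-1}(\theta)+\Bigl[b(h)+\|D_hq\|-\lambda|h|^2\Bigr].
\]
If $|h|\ge\rho$, the bracket is at most $\Lambda|h|-\lambda|h|^2\le0$. If $|h|\le\rho$, Lemma~\ref{lem:smooth} bounds it by
\[
(1+\eta)\Delta+C_1\delta|h|-\frac\lambda2|h|^2\le(1+\eta)\Delta+\frac{C_1^2\delta}{2\sqrt T}.
\]
As $R_{n-1}(\theta)+(1+\eta)\Delta=R_n(\theta)$ and $\Delta\ge0$, both cases give
\[
U_{n-1}(X^+)\le U_n(X)+\frac{C_1^2\delta}{2\sqrt T}.
\]
Let $X_T$ be the final regret function. Summing over the rounds and using $H_0=0$,
\[
\Reg\le U_0(X_T)+C\lambda\le U_T(0)+C\delta\sqrt T\le(1+\eta)\Val_T(\cI)+C\delta\sqrt T .
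\]
Here $\delta\sqrt T=O(T^{2/5})$ and $\eta\Val_T(\cI)=O(T^{1/10})$.
\end{proof}

\begin{corollary}\label{cor:core}
Let $\cI=(\cP,\cL,\Phi)$ be nondegenerate, and let $\cQ\subseteq\cP$ be nonempty, compact and convex. Confining the learner to $\cQ$ preserves the rate if $\cQ\supseteq\core(\cI)$, and makes the regret linear otherwise.
\end{corollary}
\begin{proof}
In the first case every fixed-point algorithm remains available. In the second, $p_\phi\notin\cQ$ for some $\phi$, so the compact convex set $M_\phi\cQ$ misses the origin. Some $\ell\in\cL$ then has $\min_{p\in\cQ}\ip{M_\phi p}{\ell}>0$, and the adversary repeats it.
\end{proof}

\begin{corollary}\label{cor:dilation}
Let $\cI'$ be a dilation of $\cI$, and suppose that $\cI'$ is fibered. Then for every subfamily $\Psi\subseteq\Phi$, with image $\Psi'\subseteq\Phi'$,
\begin{equation}\label{eq:preserve}
0\le\Val_T(\cP,\cL,\Psi)-\Val_T(\cP',\cL',\Psi')=O(T^{2/5}).
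\end{equation}
\end{corollary}
\begin{proof}
Apply \eqref{eq:sandwich} to the two sub-instances, and Theorem~\ref{thm:fixed} to $(\cP',\cL',\Psi')$.
\end{proof}

The prism instance of Section~\ref{sec:example} is nondegenerate, so this proves the claim made there.

\section{Reducing improper $\phi$-regret to proper $\phi$-regret by dilation}\label{sec:dilation}

We can now state our main result.

\begin{theorem}\label{thm:main}
For an instance $\cI=(\cP,\cL,\Phi)$ in $\R^d$, the following are equivalent:
\begin{enumerate}
\item $\cI$ is fibered.
\item $\cI$ has an interior proper dilation with $\dim\cP'\le\dim\cP+d$.
\item $\cI$ has an interior proper dilation.
\end{enumerate}
Every interior proper dilation satisfies \eqref{eq:preserve}, and so preserves the rate of every subfamily.
\end{theorem}

In particular, if $\cI$ has any proper dilation at all, then every subfamily contained in $\relint\Phi$ is fibered. Some qualification at the boundary is unavoidable. Swap regret is a proper dilation of itself, but the dimension of the set of fixed points jumps on the boundary of the set of stochastic matrices.

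The construction adds a coordinate $v\in\R^d$ that stores the displacement $\phi(p)-p$. This coordinate decays, and it also feeds back into $p$. The feedback is chosen to vanish only when it has to, so that no new fixed points appear. The difficulty is to find a single bounded convex set that all of the new maps preserve.

\subsection{A common contracting norm}

\begin{lemma}\label{lem:norm}
Let $E$ be a Euclidean space and $\sigma\in(0,1]$. Let $\mathcal A$ be a compact convex set of linear maps $E\to\R^d$ such that $\sigma|e|\le|Ae|\le|e|$ for all $A\in\mathcal A$ and $e\in E$. On $E\times\R^d$ define
\[
J_A(e,v)=(A^\top v,\ -v-Ae),\qquad
\|(e,v)\|_*^2=|e|^2+|v|^2-\frac19\min_{B\in\mathcal A}|Be-v|^2 .
\]
Then $\|\cdot\|_*$ is a norm with $\|x\|_*\le|x|$. For $\mu=\sigma^2/36$ and $\eps=\mu/10$,
\[
\|x+\eps J_Ax\|_*\le(1-\eps\mu/4)\|x\|_*\qquad\text{for all }A\in\mathcal A\text{ and all }x.
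\]
\end{lemma}
\begin{proof}
For $x=(e,v)$ and $B\in\mathcal A$, let $Q_B(x)=|x|^2-\frac19|Be-v|^2$, and let $Q_B(\cdot,\cdot)$ be the associated symmetric bilinear form. Since $|Be-v|^2\le2|x|^2$, we have $\frac79|x|^2\le Q_B(x)\le|x|^2$. Thus $\|x\|_*=\max_B\sqrt{Q_B(x)}$ is a maximum of Euclidean norms, and so is a norm.

Fix $A\in\mathcal A$ and $x$. Let $B$ attain the maximum at $x$, and put $w=Be-v$. The vector $w$ is the shortest element of the convex set $\{B'e-v:B'\in\mathcal A\}$, so
\[
\ip{w}{Ae-v}\ge|w|^2 .
\]
This is the step that uses the convexity of $\mathcal A$. Since $\ip{x}{J_Ax}=-|v|^2$, we get
\begin{align*}
Q_B(x,J_Ax)&=-|v|^2-\tfrac19\ip{w}{(Ae-v)+(BA^\top+2\Id)v}\\
&\le-|v|^2-\tfrac19|w|^2+\tfrac13|w||v|\\
&\le-\tfrac12|v|^2-\tfrac1{18}|w|^2 .
\end{align*}
Moreover $\sigma^2|e|^2\le|w+v|^2\le2|w|^2+2|v|^2$, so $\mu|x|^2\le\frac1{18}|w|^2+\frac1{12}|v|^2$. Hence $Q_B(x,J_Ax)\le-\mu\|x\|_*^2$. The Cauchy--Schwarz inequality for $Q_B$ now gives
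\[
\|x\|_*\,\|x-\eps J_Ax\|_*\ge Q_B(x,x-\eps J_Ax)\ge(1+\eps\mu)\|x\|_*^2 .
\]
So $\|y-\eps J_Ay\|_*\ge(1+\eps\mu)\|y\|_*$ for every $y$.

Apply this to $y=x+\eps J_Ax$. The Euclidean operator norm of $J_A$ is at most $2$, so $\|J_A^2x\|_*\le4|x|\le5\|x\|_*$. Therefore
\[
(1+\eps\mu)\|x+\eps J_Ax\|_*\le\|x-\eps^2J_A^2x\|_*\le(1+5\eps^2)\|x\|_*=(1+\eps\mu/2)\|x\|_* .
\]
The claim follows because $\eps\mu\le1$.
\end{proof}

\subsection{Constructing the dilation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $(1)\Rightarrow(2)$]
Let $E$ be the fibering subspace. Choose $\beta>0$ at least as large as the operator norm of the linear part of every $M_\phi$. Put $m_\phi=M_\phi/\beta$, and now let $A_\phi:E\to\R^d$ denote the restriction of the linear part of $m_\phi$. By the proof of Lemma~\ref{lem:error}, the set $\{A_\phi:\phi\in\Phi\}$ satisfies the hypotheses of Lemma~\ref{lem:norm} for some $\sigma$. Take $\|\cdot\|_*$, $\mu$ and $\eps$ from that lemma. On $\aff(\cP)\times\R^d$ define
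\begin{equation}\label{eq:construction}
\phi'(p,v)=\bigl(p+\eps A_\phi^\top v,\ \ (1-\eps)v-\eps\,m_\phi(p)\bigr).
\end{equation}
The assignment $\phi\mapsto\phi'$ is affine and injective. Equation~\eqref{eq:intertwine} holds with $\iota p=(p,0)$ and $Sz=(0,\eps z/\beta)$, and we may take $\cL'=\cL\times(\beta/\eps)\cL$.

Let $\pi$ be the orthogonal projection onto $E$. Let $c=\max\{|m_\phi(p-\pi p)|:\phi\in\Phi,\ p\in\cP\}$, and choose $R>0$ with $R\ge8c/\mu$ and $R\ge\max_{p\in\cP}|p|$. The new action set is
\[
\cP'=\bigl\{(p,v)\in(\cP+E)\times\R^d:\ \|(\pi p,v)\|_*\le R\bigr\}.
\]
It is compact and convex, contains $\iota(\cP)$, and has dimension at most $\dim\cP+d$.

\emph{The maps are proper.} Let $(p,v)\in\cP'$. The map $\phi'$ changes $p$ by an element of $E$, so the first coordinate stays in $\cP+E$. Since $m_\phi(p)=m_\phi(p-\pi p)+A_\phi\pi p$, it changes $x=(\pi p,v)$ into
\[
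x^+=x+\eps J_{A_\phi}x-\eps\bigl(0,m_\phi(p-\pi p)\bigr).
\]
By Lemma~\ref{lem:norm},
\[
\|x^+\|_*\le(1-\eps\mu/4)R+\eps c\le(1-\eps\mu/8)R<R .
\]
So $\phi'(\cP')\subseteq\cP'$. Because of the uniform slack in this bound, formula \eqref{eq:construction} still defines a map of $\cP'$ into itself for all $\phi\in\aff(\Phi)$ within some positive distance of $\Phi$. These maps form a convex set whose relative interior contains $\Phi'$.

\emph{There are no new fixed points.} Suppose that $\phi'$ fixes $(p,v)\in\cP'$. Then $A_\phi^\top v=0$ and $v=-m_\phi(p)$. Let $q\in\cP$ be the fixed point of $\phi$ in $p+E$, so that $m_\phi(p)=A_\phi(p-q)$. Then
\[
|v|^2=-\ip{v}{A_\phi(p-q)}=-\ip{A_\phi^\top v}{p-q}=0 .
\]
Hence $v=0$, and $p=q$ because $A_\phi$ is injective. Conversely, $\phi'$ fixes $(q,0)$ for each $q\in\Fix(\phi)$. This proves \eqref{eq:nonew}.
\end{proof}

Evaluating $\|\cdot\|_*$ amounts to solving one convex quadratic program over $\Phi$, and $1/\eps$ and $R$ depend only polynomially on the condition number $1/\sigma$.

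\subsection{Fibering is necessary}

Let $\gamma$ be an affine map of a compact convex set $\cP'$ into itself. Its powers are bounded as affine maps of $\aff(\cP')$. By the mean ergodic theorem in finite dimensions, the limit
\[
\Pi_\gamma=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\gamma^k
\]
exists, and $\Pi_\gamma\gamma=\gamma\Pi_\gamma=\Pi_\gamma$. It fixes every fixed point of $\gamma$ in $\aff(\cP')$, and it maps $\cP'$ onto $\Fix(\gamma)$. In particular, the fixed points of $\gamma$ in $\aff(\cP')$ are exactly the points of $\aff(\Fix(\gamma))$.

The next lemma generalizes the fact that Markov chains with the same transition graph have the same recurrent classes.

\begin{lemma}\label{lem:ergodic}
Let $\Gamma$ be a convex set of affine maps of $\cP'$ into itself, and let $\gamma_0,\gamma\in\relint\Gamma$. Then $\Pi_{\gamma_0}$ is injective on $\aff(\Fix(\gamma))$ and maps $\Fix(\gamma)$ onto $\Fix(\gamma_0)$.
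\end{lemma}
\begin{proof}
Write $\gamma_0=t\gamma+(1-t)\chi$ with $t\in(0,1)$ and $\chi\in\Gamma$. Expanding the $k$th power gives $\gamma_0^k=t^k\gamma^k+(1-t^k)\chi_k$, where $\chi_k$ is a convex combination of compositions of $\gamma$ and $\chi$. So $\chi_k$ maps $\cP'$ into itself.

Let $x$ be an extreme point of $\Fix(\gamma_0)$. Then
\[
x=\Pi_{\gamma_0}\gamma_0^kx=t^k\,\Pi_{\gamma_0}\gamma^kx+(1-t^k)\,\Pi_{\gamma_0}\chi_kx .
\]
Both points on the right lie in $\Fix(\gamma_0)$, so $\Pi_{\gamma_0}\gamma^kx=x$. Averaging over $k$ gives $\Pi_{\gamma_0}\Pi_\gamma x=x$. The extreme points of $\Fix(\gamma_0)$ span it affinely, so $\Pi_{\gamma_0}\Pi_\gamma$ is the identity on $\aff(\Fix(\gamma_0))$. This gives surjectivity. Exchanging $\gamma$ and $\gamma_0$ gives injectivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, concluded]
The implication $(2)\Rightarrow(3)$ is immediate. Assume (3), and fix $\phi_0\in\Phi$. Let $\Pi=\Pi_{\phi_0'}$, and let $E$ be the kernel of the linear part of the affine map $\Pi\iota$ on $\aff(\cP)$.

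Let $\phi\in\Phi$ and $p\in\cP$. The point $\Pi\iota p$ lies in $\Fix(\phi_0')$. By Lemma~\ref{lem:ergodic} it equals $\Pi x$ for some $x\in\Fix(\phi')$, and by \eqref{eq:nonew} we have $x=\iota q$ with $q\in\Fix(\phi)$. Thus $q\in\cP$ is a fixed point of $\phi$ in $p+E$.

Suppose that $\tilde q\in p+E$ is also fixed by $\phi$. Equation \eqref{eq:intertwine} extends to $\aff(\cP)$, so $\iota\tilde q$ is fixed by $\phi'$ and lies in $\aff(\Fix(\phi'))$. Since $\Pi\iota\tilde q=\Pi\iota q$, Lemma~\ref{lem:ergodic} gives $\tilde q=q$. This proves (1).

Finally, an interior proper dilation $\cI'$ is also an interior proper dilation of itself. It is therefore fibered, and Corollary~\ref{cor:dilation} gives \eqref{eq:preserve}.
\end{proof}

\section{What rates can detect}\label{sec:rates}

One may wonder how much our conclusions depend on the definition of a dilation. Equality of two rates alone says very little, as \citet{DMMSS24} point out. In this section we compare the rates of all corresponding sub-instances, and assume no map between the action sets.

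\subsection{Segments}

A \emph{segment} is a subfamily of the form $\{\phi_s=(1-s)\phi_0+s\phi_1:s\in[0,1]\}$. It describes regret against two transformations.

\begin{lemma}\label{lem:segment}
Let $\cI$ be a fibered instance whose benchmark set is such a segment, and let $N(s)=\min_{q\in\Fix(\phi_s)}\|\phi_0(q)-\phi_1(q)\|_\cL$. Then
\[
\inf_sN(s)\le\sqrt{2\pi}\,\Rate(\cI)\le\sup_sN(s).
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:fixed}, it is enough to consider fixed-point algorithms. If the learner plays $q_t\in\Fix(\phi_{s_t})$, then
\[
\Reg=\max_{s\in\{0,1\}}\sum_{t=1}^T(s-s_t)g_t,\qquad g_t=\ip{\phi_0(q_t)-\phi_1(q_t)}{\ell_t}.
\]
This is the two-expert game. When the $g_t$ range over $[-1,1]$, its value is $\frac12\E|\sum_t\epsilon_t|\sim\sqrt{T/(2\pi)}$, where the $\epsilon_t$ are independent random signs, and playing these signs is optimal for the adversary \citep{Cover65}. By choosing $q_t$ to attain $N(s_t)$, the learner ensures $|g_t|\le\sup N$. Against any $q_t$, the adversary can ensure $g_t=\epsilon_t\inf N$.
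\end{proof}

\subsection{Rates determine the core}

\begin{theorem}\label{thm:rigid}
Let $\cI=(\cP,\cL,\Phi)$ in $\R^d$ and $\cI'=(\cP',\cL',\Phi')$ in $\R^{d'}$ be nondegenerate. Let $\phi\mapsto\phi'$ be an affine bijection from $\Phi$ to $\Phi'$, and let $S:\R^d\to\R^{d'}$ be linear and injective. The following are equivalent:
\begin{enumerate}
\item $\Rate(\cP,S^\top\cK,\Psi)=\Rate(\cP',\cK,\Psi')$ for every symmetric body $\cK\subset\R^{d'}$ and every subfamily $\Psi\subseteq\Phi$.
\item There are an affine bijection $\iota:\core(\cI)\to\core(\cI')$ and a sign $\omega\in\{\pm1\}$ such that $M_{\phi'}\iota p=\omega SM_\phi p$ for all $\phi\in\Phi$ and $p\in\core(\cI)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (2). Then $\iota p_\phi=p_{\phi'}$, and \eqref{eq:sameregret} holds on the cores with $\omega S$ in place of $S$. Since $\cK$ is symmetric, corresponding sub-instances have the same $\FVal_T$. Theorem~\ref{thm:fixed} gives (1).

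Assume (1). For $\phi,\psi\in\Phi$, let $\Psi_\tau$ be the segment from $\phi$ to $\phi+\tau(\psi-\phi)$. By Lemma~\ref{lem:segment} and the continuity of the fixed point,
\[
\lim_{\tau\downarrow0}\frac{\sqrt{2\pi}}{\tau}\Rate(\cP,S^\top\cK,\Psi_\tau)=\|M_\psi p_\phi\|_{S^\top\cK}=\|SM_\psi p_\phi\|_\cK .
\]
The corresponding limit for $\cI'$ is $\|M_{\psi'}p_{\phi'}\|_\cK$. So $u=SM_\psi p_\phi$ and $u'=M_{\psi'}p_{\phi'}$ have the same norm for every $\cK$. Letting $\cK$ shrink to an interval $[-\ell,\ell]$ gives $|\ip u\ell|=|\ip{u'}\ell|$ for every $\ell$, so $u'=\pm u$.

Both $u$ and $u'$ are rational functions of $(\phi,\psi)$ without poles on $\Phi\times\Phi$. The product $|u-u'|^2|u+u'|^2$ vanishes on this convex set, so one of its two factors vanishes identically. Hence $u'=\omega u$ for a single sign $\omega$.

Fix one $\psi$. By nondegeneracy, $M_\psi$ and $M_{\psi'}$ are injective on the affine spans of the action sets. So $\iota=M_{\psi'}^{-1}\circ\omega SM_\psi$ is an injective affine map on $\core(\cI)$ that sends each $p_\phi$ to $p_{\phi'}$. Its image is $\core(\cI')$. The identity in (2) holds at each fixed point, and hence on their convex hull.
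\end{proof}

If $\cI'$ is an external regret instance, condition (2) forces any two maps in $\Phi$ to differ by a constant on the core. This is the second condition of \citet[Theorem~6]{DMMSS24}. So for nondegenerate instances, adding useless actions erases the distinction between improper and proper regret, while the distinction between proper and external regret remains.

\subsection{Improper instances that no proper instance imitates}

Suppose now that the identity lies in $\relint\Phi$. The learner must then keep its regret against each $\phi$ small in absolute value.

\begin{theorem}\label{thm:separation}
Let $(\cP,\cL,\Phi)$ be an instance with $\Id\in\relint\Phi$ in which some segment has positive rate. Let $(\cP',\cL',\Phi')$ be a proper instance of any dimension whose loss set, not necessarily symmetric, contains the origin in its interior. Let $\alpha:\Phi'\to\Phi$ be an affine surjection. Then there is no constant $c\ge1$ such that
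\[
c^{-1}\Rate(\cP,\cL,\alpha\Psi')\le\Rate(\cP',\cL',\Psi')\le c\,\Rate(\cP,\cL,\alpha\Psi')
\]
for all segments $\Psi'\subseteq\Phi'$.
\end{theorem}
\begin{proof}
Suppose that $c$ exists. The set $\cL'$ lies between two balls about the origin, so after increasing $c$ we may assume that it is a ball.

Write the segment of positive rate as $\{\phi_{s,1}:s\in[0,1]\}$, where $\phi_{s,t}=\Id+sD_1+tD_2$. Since $\alpha(\relint\Phi')=\relint\Phi$, there are an $r\in(0,1]$ and a family
\[
\gamma_{s,t}=\gamma_{0,0}+sD_1'+tD_2'\in\relint\Phi',\qquad|s|,|t|\le r,
\]
with $\alpha(\gamma_{s,t})=\phi_{s,t}$. The instance with this benchmark set is an interior proper dilation of itself. By Theorem~\ref{thm:main}, it is fibered.

A fixed point of $\phi_{r,0}$ is fixed by every $\phi_{s,0}$, so the segment $\{\phi_{s,0}:s\in[0,r]\}$ has rate zero. The segment $\{\gamma_{s,0}:s\in[0,r]\}$ must then have rate zero as well. By Lemma~\ref{lem:segment} and compactness, some $x\in\cP'$ is fixed by one of its members and satisfies $D_1'x=0$. Thus $x$ is fixed by every $\gamma_{s,0}$.

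For $0<\tau\le r$, consider the segment $\Psi_\tau'=\{\gamma_{s,\tau}:s\in[0,\tau]\}$. Each of its members moves $x$ by $\tau D_2'x$. By Lemma~\ref{lem:error}, each has a fixed point $q$ with $|q-x|\le C\tau$, where $C$ does not depend on $\tau$. At such a point,
\[
|\gamma_{\tau,\tau}(q)-\gamma_{0,\tau}(q)|=\tau|D_1'q-D_1'x|\le C\tau^2 .
\]
By Lemma~\ref{lem:segment}, the rate of $\Psi_\tau'$ is at most $C\tau^2$. On the other hand, the regret against $\alpha\Psi_\tau'$ is exactly $\tau$ times the regret against the original segment. Its rate is therefore a fixed positive multiple of $\tau$. Letting $\tau\to0$ gives a contradiction.
\end{proof}

We check that the theorem applies to the second counterexample of \citet[Section~4.4.1]{DMMSS24}. There $\cP=\Delta_3$ and $\Phi=\{\Id+s\mathsf A+t\mathsf B:|s|,|t|\le1\}$, with
\[
\mathsf A=\begin{pmatrix}-6&8&-9\\2&-1&-9\\4&-7&18\end{pmatrix},\qquad
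\mathsf B=\begin{pmatrix}10&-3&-7\\6&-6&10\\-16&9&-3\end{pmatrix}.
\]
All columns sum to zero, so their loss set $[0,1]^3$ may be replaced by the symmetric body $[-\frac12,\frac12]^3$. The cross product of the first two rows of $s\mathsf A+t\mathsf B$ is $-k(s,t)$, where
\[
k(s,t)=\bigl(81s^2-46st+72t^2,\ \ 72s^2-82st+142t^2,\ \ 10s^2+16st+42t^2\bigr).
\]
All three quadratic forms are positive definite. So for $(s,t)\ne0$ the kernel of $s\mathsf A+t\mathsf B$ is spanned by the positive vector $k(s,t)$, and the segment $\{\Id+s\mathsf A+\mathsf B:s\in[0,1]\}$ is nondegenerate. The vectors $k(1,0)$ and $k(0,1)$ are not parallel, so $\mathsf A$ and $\mathsf B$ have no common kernel vector. Hence $\mathsf Ak(s,1)\ne0$ for all $s$, and the segment has positive rate by Lemma~\ref{lem:segment}.

\section{Conclusion}

For symmetric losses and unique fixed points, improper $\phi$-regret is what remains of proper $\phi$-regret after useless actions are deleted. Obstructions that survive the addition of actions come from the way in which sets of fixed points vary with the transformation. Theorem~\ref{thm:main} describes these obstructions exactly on the relative interior of the benchmark set, and Theorem~\ref{thm:separation} shows that some of them are visible in the rates themselves.

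Several questions remain. We have not characterized proper dilations when the fibering fails only on the relative boundary of $\Phi$. Theorem~\ref{thm:fixed} uses the symmetry of the loss set, so our positive results do not cover general approachability instances. Finally, we do not know whether the exponent $2/5$ is optimal, or how many extra dimensions are needed when $\cP$ is already full-dimensional.

\end{document}
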